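# Learning a Social Network from Opinion Polls

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a campaigner who can set opinions in a social network but cannot see any individual response. After each diffusion step she receives only an exact poll: the number of agents holding each opinion. Under synchronous majority dynamics, we show that polls reveal any loop-free directed network on $n$ agents, up to a renaming of the agents who have no followers. The campaigner must be able to set the opinion of every agent who has a follower, and needs no access to the rest. Her strategy is randomised, errs with probability at most $1/n$, runs in polynomial time, and uses $n^{2+o(1)}$ polls and $n^{3+o(1)}$ interventions. Both exponents are optimal: in the worst case, $\Omega(n^2/\log n)$ polls and $\Omega(n^3/\log n)$ interventions are necessary. The main ingredient is an algorithm that recovers a sum of at most $n$ majority functions on $n$ Boolean variables from $n^{2+o(1)}$ evaluations.

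## KEYWORDS

Social Networks; Graph Inference; Opinion Polls; Synchronous Majority; Exact Learning.

## 1 INTRODUCTION

Algorithms for spreading or manipulating opinions usually take the influence network as input [5, 13]. Chistikov, Estrada, Paterson and Turrini [8] showed how a campaigner can obtain it by experiment. Under synchronous majority dynamics, she learns any network on $n$ agents with $O(n^2)$ observations and $O(n^3)$ interventions. Their campaigner can change anyone's opinion and sees everyone's response. In their closing discussion they point out that real networks seldom allow either.

A campaign typically reaches the people who have an audience, and measures its effect through totals such as votes, sales or polls. We ask whether such totals hide the network.

The difficulty is that responses can no longer be attributed to anyone. Suppose two voters follow the agents $\{1,2,3\}$ and $\{1,4,5\}$. If only agent 1 is black, then turning any one of $2,3,4,5$ black wins exactly one voter. The same happens if the voters follow $\{1,2,4\}$ and $\{1,3,5\}$. The single-flip test of [8] thus shows that someone follows each agent, but not which influencers belong together. In a large network many voters may be close to a tie at once, and their influencer sets may be almost identical.

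**Our contribution.** We show that polls suffice, and we determine the exponents of both budgets. Theorem 1 gives a randomised polynomial-time strategy for a campaigner who sees only exact polls and can intervene on every agent with a follower. She recovers the network up to a renaming of the followerless agents. Some ambiguity of this kind is unavoidable. Her budgets match those of [8] up to a factor $n^{o(1)}$, although each observation has shrunk from $n$ opinions to one number. Theorem 2 shows that neither exponent can be lowered for polls. The budgets remain polynomial even if each poll consists of one anonymous random respondent (Corollary 1).

**Table 1: Worst-case budgets under majority dynamics. The first row is deterministic and exact. The other rows concern randomised learning up to renaming followerless agents, with access to all agents who have followers.**

| Feedback per step | Observation budget | Intervention budget |
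|---|---|---|
| Every opinion [8] | $O(n^2)$ | $O(n^3)$ |
| Exact poll, upper bound | $n^{2+o(1)}$ | $n^{3+o(1)}$ |
| Exact poll, lower bound | $\Omega(n^2/\log n)$ | $\Omega(n^3/\log n)$ |
| One anonymous respondent, upper bound | $n^{4+o(1)}$ | $n^{5+o(1)}$ |

**Related literature.** Our problem lies between network inference and learning with queries.

*Network Inference.* The closest work is [8]. Rosenkrantz et al. [20] also learn networked dynamical systems by queries, each returning the full successor state. Learning from random transitions is computationally hard in general, both for threshold systems [19] and for majority dynamics [9]. Wai, Scaglione and Leshem [21] use stubborn agents to identify linear DeGroot networks. Angluin, Aspnes and Reyzin [2] learn independent cascade networks by activating and suppressing agents while watching one named output agent. We know of no earlier result on learning majority dynamics from aggregate counts.

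*Exact Learning.* A poll is a sum of majority functions. One threshold function with 0/1 weights can be learned from $O(n)$ membership queries, by a result of Hegedüs (see [6]). Sums of such functions have small multiplicity automata, so they can be learned if equivalence queries are also available [4]. Chen, Klivans and Meka [7] approximate one-hidden-layer ReLU networks by querying real inputs. Our campaigner has only Boolean inputs and must recover every summand. Algorithms for sparse polynomials [10] do not apply directly, since a majority has exponentially many monomials. One of our steps is a hidden hypergraph problem in the spirit of [3], with the restriction that all queries have one prescribed size. We also use the Fourier search of Goldreich and Levin [11, 15, 16] and elementary group testing [1].

**Paper structure.** Section 2 defines the model. Section 3 proves the budget bounds, assuming an algorithm for sums of majorities. Section 4 gives that algorithm, and Section 5 discusses its limits.

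## 2 PRELIMINARIES AND NOTATION

**Social Networks.** As in [8], a network is a loop-free directed graph $G$ on $N=[n]$. If $(j,i)\in G$, then $i$ *follows* $j$, and $G_i^{-1}$ denotes the set of *influencers* that $i$ follows. Every agent is black or white. In a *diffusion step*, all agents update simultaneously. An agent switches colour exactly when more of its influencers disagree with it than agree.

**Polls.** The campaigner knows $N$ and a set $C\subseteq N$ of *accessible* agents. She knows neither $G$ nor the initial opinions.

**Definition 1 (Round).** *In a round, the campaigner writes opinions of her choice onto some agents of $C$, at one intervention each. One diffusion step follows. She is then told the number of black agents in $N$, which costs one observation.*

**Definition 2 (Learning up to Renaming).** *The campaigner learns $G$ up to renaming if she outputs $\pi(G)$ for some permutation $\pi$ of $N$ that fixes every agent with a follower.*

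The output is then isomorphic to $G$, and equals $G$ if everyone has a follower. Exact identification is impossible in general: two followerless agents of odd in-degree can exchange their influencer sets without changing any poll.

**Sums of Majorities.** The *level* of a set $S$ of odd size is $k_S=(|S|+1)/2$. A set $X$ *fires* $S$ if $|X\cap S|\ge k_S$. We write $f_S(X)=1$ in this case and $f_S(X)=0$ otherwise. For a multiset $\mathcal F$ of odd sets, let
$$P(X)=\sum_{S\in\mathcal F}f_S(X).$$
Members of multisets are always counted with multiplicity. A *query* is an evaluation of $P$, and $X$ is *positive* if $P(X)>0$. By inclusion–exclusion, $f_S(X)=\sum_{T\subseteq X}\mu_S(T)$, where
$$\mu_S(T)=\begin{cases}(-1)^{|T|-k_S}\binom{|T|-1}{k_S-1}&\text{if }T\subseteq S\text{ and }|T|\ge k_S,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Since $\mu_S(S)\neq0$, the functions $f_S$ are linearly independent.

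**Conventions.** We write $X+b$ for $X\cup\{b\}$ and $X-b$ for $X\setminus\{b\}$, and $\log$ is to base 2. Put
$$\rho=\lceil128\ln n\rceil,\qquad K=\big\lceil2^{\sqrt{\log n\log\log n}}\big\rceil .$$
Thus $K=n^{o(1)}$, and $K$ eventually exceeds every fixed power of $\rho$. We assume that $n$ is large. For bounded $n$, one can query every set and solve for $\mathcal F$.

"With high probability" (whp) means with failure probability at most $n^{-\gamma}$, where the constant $\gamma$ can be made arbitrarily large by increasing the constants in the repetition counts. There are polynomially many randomised steps, so we may analyse each assuming that the earlier ones succeeded. An algorithm that overruns its stated bounds after a failure is stopped.

## 3 BOUNDS ON THE CAMPAIGNER'S BUDGET

**Theorem 1.** *Suppose that $C$ contains every agent who has a follower. There is a randomised polynomial-time strategy that, for every network and all initial opinions, learns the network up to renaming with probability at least $1-1/n$. It spends*
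$$n^2\,2^{O(\sqrt{\log n\log\log n})}\ \text{observations}\quad\text{and}\quad n^3\,2^{O(\sqrt{\log n\log\log n})}\ \text{interventions.}$$

**Theorem 2.** *Any strategy that learns every network from polls up to isomorphism, with probability at least $1/2$, needs budgets of $\Omega(n^2/\log n)$ observations and $\Omega(n^3/\log n)$ interventions. This holds even if $C=N$ and the initial opinions are known.*

Theorem 1 rests on the following result, proved in Section 4.

**Theorem 3.** *Let $\mathcal F$ be an unknown multiset of at most $n$ odd subsets of $[n]$. A randomised polynomial-time algorithm recovers $\mathcal F$ from $n^2K^{O(1)}$ queries, with probability at least $1-2/n^2$.*

### 3.1 From polls to the network

PROOF OF THEOREM 1. An agent outside $C$ with no influencers never changes colour. Call it *constant*, and let $p_0$ be the number of black constant agents. For every other agent $i$, define
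$$S_i=\begin{cases}G_i^{-1}&\text{if }|G_i^{-1}|\text{ is odd},\\ G_i^{-1}+i&\text{if }|G_i^{-1}|\text{ is even and }i\in C,\\ G_i^{-1}+\ast&\text{if }|G_i^{-1}|\text{ is even and }i\notin C.\end{cases}$$
Here $\ast$ is a new symbol, needed only if $C\ne N$. Reading $\ast$ as the agent's own opinion, agent $i$ becomes black exactly when a majority of $S_i$ is black. Let $\mathcal F$ be the multiset of all the $S_i$. It has at most $n$ members, on a ground set of at most $n$ elements.

*Simulating a query $X$.* In a first round, write black onto all of $C$ if $\ast\in X$, and white otherwise. All influencers lie in $C$, so every non-constant agent outside $C$ takes this colour. In a second round, make $X\cap C$ black and the rest of $C$ white. The poll is $P(X)+p_0$. The query $X=\emptyset$ reveals $p_0$, so Theorem 3 recovers $\mathcal F$.

*Reading one agent.* Let $R$ be the set of agents that occur in some member of $\mathcal F$. It contains everyone with a follower. For $j\in R$ and $X\subseteq C$, we can find $f_{S_j}(X)$ as follows. Simulate the query $X$, which leaves $j$ with opinion $f_{S_j}(X)$. In a third round, write onto $C-j$ only.

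The owner of any set $S\ni\ast$ enters this round with the known opinion $f_S(X)$. Hence the third poll is a known non-decreasing function of $j$'s opinion. Fix a member $S\ni j$, and choose the writes so that exactly half of $S-j$ is black. This is possible because $|S-j|$ is even and at most one of its elements, namely $\ast$, is not under our control. The function is then strictly increasing, so the poll reveals $j$'s opinion.

*Assigning the sets.* For $j\in R$, the candidates for $S_j$ are the members of $\mathcal F$ that omit $\ast$. Take two distinct candidates with $|S|\le|S'|$. Some $k_S$-subset of $S$ does not fire $S'$: any will do if $|S|<|S'|$, and otherwise take one not contained in $S'$. Reading $j$ on this subset eliminates a candidate. Thus $3n^2$ rounds identify $S_j$, and hence $G_j^{-1}=S_j-j$, for all $j\in R$.

Remove these sets from $\mathcal F$, delete $\ast$ from the remaining ones, and add an empty set for each of the $n-|\mathcal F|$ constant agents. We obtain the multiset of influencer sets of the agents in $N\setminus R$. These agents have no followers, so we may hand out the sets among them arbitrarily. Every round costs at most $n$ interventions. □

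**Corollary 1.** *Suppose that each round reveals only the opinion of one unnamed agent, sampled uniformly and independently. With the same access as in Theorem 1, the campaigner still learns the network up to renaming, in polynomial time and with probability at least $1-1/n$. She spends $n^{4+o(1)}$ observations and $n^{5+o(1)}$ interventions.*

PROOF. Each experiment above lasts at most three rounds and uses only its last poll, whose value is the same whenever the experiment is repeated. By Hoeffding's inequality [12], $O(n^2\log n)$ repetitions determine that value whp. □

### 3.2 The lower bound

PROOF OF THEOREM 2. Let $c$ be the largest odd integer at most $n/2$, and let $c$ agents form a clique, the *core*. Each of the other $n-c$ agents follows a fixed set of $(c+1)/2$ core agents, together with any further core agents that make its in-degree odd. This gives $2^{(c-3)/2}$ choices per agent, and so at least $2^{(n-c)(c-3)/2}/n!=2^{\Omega(n^2)}$ isomorphism classes. Choose one network from each class, and start with everyone white.

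After every step the core is in consensus, on a colour determined by the campaigner's own actions. Call a round *expensive* if she writes onto at least $c/4$ core agents. In any other round, every agent adopts the previous colour of the core, since everyone follows more than $c/2$ core agents or belongs to the core. The poll in such a round is the same for all our networks.

Fix her random choices. With at most $E$ expensive rounds she has at most $(n+1)^E$ possible outputs. Her success probability on a uniformly chosen network is therefore at most $(n+1)^E2^{-\Omega(n^2)}$, which forces $E=\Omega(n^2/\log n)$. Each expensive round costs one observation and $\Omega(n)$ interventions. □

## 4 LEARNING A SUM OF MAJORITIES

We first recover all members of level at most $K$ by Fourier analysis and linear algebra. The larger members are then found one at a time, at an amortised cost of $nK^{O(1)}$ queries each. For these we use queries so small that only a cluster of nearly identical members can fire. Separating one member from its cluster is a problem about a hypergraph with small edges.

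### 4.1 Members of small level

**Lemma 1.** *Using $O(n^2K^3\log^3n)$ queries, we can list $O(n^2K^2\log^2n)$ odd sets of level at most $K$ that whp include every member of $\mathcal F$ of level at most $K$.*

PROOF. Identify sets with vectors in $\mathbb F_2^n$. Put $\chi_T(x)=(-1)^{|T\cap x|}$ and $\hat f(T)=\mathbb E_x[f(x)\chi_T(x)]$. We use the known Fourier expansion of majority [18, Theorem 5.19]. For odd $T$, the coefficient $\hat f_S(T)$ is zero unless $T\subseteq S$, in which case its sign depends only on $|T|$. Moreover,
$$|\hat f_S(S)|=2^{-|S|}\binom{|S|-1}{k_S-1}\ge\frac1{4\sqrt{k_S}}.$$
Different members therefore cannot cancel, and $|\hat P(S)|\ge1/(4\sqrt K)$ for every member $S$ of level at most $K$.

We find these coefficients by the Goldreich–Levin method [11, 16], using a code to exploit their low degree. The parity checks of a binary BCH code [17] give vectors $z_1,\dots,z_\nu$, with $\nu=O(K\log n)$, such that any set $S$ of size at most $2K$ can be recovered in polynomial time from the values $\chi_S(z_i)$. Put $z_0=0$, and let $2^h$ be the least power of two that is at least $64(\nu+1)Kn^2$. Choose $x_0\in\mathbb F_2^n$ and $L\in\mathbb F_2^{n\times h}$ uniformly. For all $0\le i\le\nu$ and $\xi\in\mathbb F_2^h$, compute
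$$W_i(\xi)=2^{-h}\sum_{y\in\mathbb F_2^h}P(x_0+Ly+z_i)(-1)^{\xi\cdot y}.$$
This takes $(\nu+1)2^h$ queries.

Fix a member $S$ of level at most $K$ and take $\xi=L^{\mathsf T}S$. Then $\chi_S(x_0+z_i)W_i(\xi)$ is an average of $2^h$ pairwise independent variables, each with mean $\hat P(S)$ and absolute value at most $n$. By Chebyshev's inequality, it fails to have the sign of $\hat P(S)$ with probability at most $16Kn^2/2^h\le1/(4(\nu+1))$. So, with probability at least $3/4$, the sign of $W_0(\xi)W_i(\xi)$ is $\chi_S(z_i)$ for every $i$. Decode these signs for each $\xi$, keep the odd sets of level at most $K$, and repeat $O(\log n)$ times. □

The list contains false candidates. To remove them we use queries of size at most $K$, which cannot fire any larger member. The next lemma shows that such queries are enough, although they need not cover a whole candidate.

**Lemma 2.** *Let $\mathcal L$ consist of $q$ distinct odd sets of level at most $K$, where $K\ge8\log q+4$. The functions $f_S$, $S\in\mathcal L$, are linearly independent on $\{X:|X|\le K\}$.*

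PROOF. Suppose that $\sum_S\beta_Sf_S$ vanishes there, with $\beta\ne0$. Discard the sets with $\beta_S=0$. Möbius inversion gives
$$\sum_S\beta_S\mu_S(T)=0\qquad\text{whenever }|T|\le K.\tag{2}$$
Let $S_0$ be a largest set. If $|S_0|\le K$, then $T=S_0$ contradicts (2). So assume $|S_0|>K$, and put $r=\lfloor\log q\rfloor+1$. A random $r$-subset of $S_0$ lies in a given set of size at most $K/2$ with probability at most $2^{-r}<1/q$. Hence some $r$-subset $R\subseteq S_0$ lies in no such set of $\mathcal L$.

Let $k$ be the least level of a set containing $R$. Then $K\ge k>K/4\ge r+\log q$. Let $\mathcal K$ consist of the sets of level $k$ that contain $R$, and define
$$\sigma(T)=\sum_{S\in\mathcal K,\ T\subseteq S}\beta_S .$$
By (1) and (2), $\sigma(T)=0$ when $T\supseteq R$ and $|T|=k$. Since
$$\sum_{b\notin T}\sigma(T+b)=(2k-1-|T|)\,\sigma(T),$$
downward induction gives $\sigma(T)=0$ for all $T\supseteq R$ with $|T|\le k$.

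Now apply the standard halving argument for witness sets [14]. While several sets of $\mathcal K$ remain, choose an element on which they disagree and keep the smaller side. This yields disjoint sets $I$ and $O$, with $|I|+|O|\le\log q$, such that exactly one $S\in\mathcal K$ contains $I$ and misses $O$. Then
$$\beta_S=\sum_{O'\subseteq O}(-1)^{|O'|}\sigma(R\cup I\cup O')=0,$$
a contradiction. □

**Proposition 1.** *With $n^2K^{O(1)}$ queries and in polynomial time, we can whp find all members of level at most $K$, with their multiplicities.*

PROOF. Let $\mathcal L$ be the list of Lemma 1. Since $|\mathcal L|\le n^3$, Lemma 2 applies. Each query of size at most $K$ gives a linear equation in the multiplicities of the listed sets. While the system lacks full rank, take a nonzero rational vector $\beta$ in its kernel. By Lemma 2, $g=\sum_S\beta_Sf_S$ is nonzero on some $X$ with $|X|\le K$. Querying this $X$ raises the rank, so $|\mathcal L|$ queries suffice.

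To find $X$, decide its elements one at a time, keeping the sum of $g^2$ over all completions of size at most $K$ positive. This sum can be computed in polynomial time. Indeed, the number of completions that fire two given sets is a sum of $O(n^4)$ products of four binomial coefficients. □

### 4.2 Finding one edge of a hypergraph

This subsection is independent of majority functions. For a multiset $\mathcal A$ of subsets of $V$, called *edges*, let $c(T)$ be the number of edges disjoint from $T$.

**Lemma 3.** *Let $\mathcal A$ consist of between $1$ and $n$ edges, all of a known size $a\le3\rho$, on a set $V$ of size $v$, where $K\le v\le n$. Suppose that $t\ge v/(48\rho)$ and $4at\le v$. Given an oracle for $c$ on sets of size exactly $t$, we can whp find an edge in polynomial time, with $nK^{O(1)}$ calls.*

PROOF. The algorithm either finds an edge directly or passes to the *link* of a vertex $b$, that is, to $\{A-b:b\in A\in\mathcal A\}$ on $V-b$. Each such step lowers $a$, $t$ and $|V|$ by one, and there are at most $3\rho$ steps. Keeping $v$ for the initial number of vertices, we therefore always have
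$$t\ge v/(50\rho),\qquad 4at\le|V|\le v .$$
If $a=0$, the empty set is an edge. Otherwise $t\le|V|/4$, and a random set of at most $t$ vertices misses any given edge with probability at least $3/4$. Let $M$ be the current number of edges and $J$ their union, so that $|J|\le aM$. Neither $M$ nor $J$ is known.

*Direct search.* Try the guesses $u=1,2,4,\dots$, with $u\le t/2$, as upper bounds on $|J|$. We describe one guess, and analyse it assuming $|J|\le u$.

Put $d=\lfloor t/u\rfloor$, and choose a random set $T_0$ of $t-d$ vertices. Let $J_0$ be the union of the edges that miss $T_0$. Evaluate $c(T_0\cup R)$ for $O(u\rho\log n)$ random $d$-subsets $R$ of $V\setminus T_0$. The value equals $c(T_0)$ if $R$ misses $J_0$, and is smaller otherwise.

A given vertex outside $T_0\cup J_0$ lies in $R$ with probability at least $d/|V|\ge1/(100\rho u)$. Conditioned on this, $R$ meets $J_0$ with probability at most $du/(|V|-t)\le1/3$. Hence, whp, the sets $R$ that attain the largest observed value have union exactly $V\setminus(T_0\cup J_0)$. This identifies $J_0$; it is the COMP rule of group testing [1]. The union of the sets $J_0$ over $O(\log n)$ independent choices of $T_0$ is whp equal to $J$. Abandon the guess if the computed union has more than $u$ vertices.

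Next, greedily build a maximal $T\subseteq J$ that some edge misses. Each test is one call, with the tested set padded to size $t$ by vertices outside $J$. By maximality, $A=J\setminus T$ is an edge.

To protect against wrong guesses, we verify $A$. Let $T^*$ be a padded copy of $T$, and let $y$ be one of its padding vertices. Accept only if
$$|A|=a,\qquad c(T^*)>0,\qquad c(T^*-y+x)=0\ \text{ for all }x\in A .$$
These conditions hold if $J$ was computed correctly. Conversely, they imply that some edge misses $T^*$ and that every such edge contains $A$. So an accepted set is always an edge.

A guess costs $O(u\log^3n)$ calls. If $|J|\le t/4$, then whp some guess $u<2|J|$ succeeds. If $|J|>t/4$, every guess is less than $2|J|$. In both cases the direct search makes $O(M\log^4n)$ calls.

*Passing to a link.* If no guess succeeds, we may assume $|J|>t/4$. For $|T|=t-1$, double counting gives
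$$c(T)=\frac1{|V|-t+1-a}\sum_{b\in V\setminus T}c(T+b).\tag{3}$$
So at most $v$ calls yield $c(T)-c(T+b)$ for every $b\notin T$. This is the number of edges that contain $b$ and miss $T$. In particular, a call to the oracle of a link can be simulated by at most $v$ calls to the current oracle.

Compute these numbers for $O(\log n)$ random sets $T$, taking the value $0$ when $b\in T$. Estimate the degree of $b$ by the largest value seen. By Markov's inequality, a random $T$ misses at least half of the edges through $b$ with probability at least $1/2$. So whp every estimate lies between half the degree and the degree. This costs $O(v\log n)=O(M\log^3n)$ calls, because $v\le50\rho t<200\rho aM$.

Choose $b$ with the smallest positive estimate. Its degree is at least $1$ and at most
$$\frac{2aM}{|J|}\le\frac{8aM}{t}\le\frac{\Lambda M}{v},\qquad\text{where }\Lambda=1200\rho^2 .$$
Find an edge of its link recursively, and add $b$ to it.

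*Total cost.* At depth $r$ there are $M_r$ edges, with $1\le M_r\le n(\Lambda/v)^r$. We make $O(M_r\log^4n)$ calls at this depth, each costing at most $v^r$ original calls. Depth $r$ therefore costs $O(n\Lambda^r\log^4n)$. Since $v/\Lambda\ge\sqrt K$, we have $r\le2\log n/\log K$, and so
$$\Lambda^r=2^{O(\log n\log\log n/\log K)}=K^{O(1)}.\qquad\square$$

### 4.3 Members of large level

Whenever we find a member $S$, we subtract $f_S$ from all later answers. From now on, $\mathcal F$ and $P$ refer to the members not yet found. By Proposition 1, they all have level greater than $K$.

Relabel $[n]$ once, by a uniformly random permutation. Let $H(S)$ be the first $k_S$ elements of $S$, and let $Q(S)$ be its first $\lceil|S|/4\rceil$ elements.

**Lemma 4.** *With probability at least $1-n^{-2}$, all members $S,S'$ satisfy*
$$|S\setminus S'|\le\max\{\rho,\ 8\,|Q(S)\setminus S'|\}.\tag{4}$$

PROOF. Suppose that $D=|S\setminus S'|>\rho$. The variable $|Q(S)\setminus S'|$ is hypergeometric with mean at least $D/4$. By the Chernoff bound, which holds for sampling without replacement [12], it is below $D/8$ with probability at most $e^{-D/32}\le n^{-4}$. There are at most $n^2$ pairs. □

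We assume (4) from here on. Order the subsets of $[n]$ by writing $X\prec X'$ if $|X|<|X'|$, or if the sizes are equal and the least element of $X\triangle X'$ lies in $X$. Then $H(S)$ is the $\prec$-least set that fires $S$.

A *minterm* is an inclusion-minimal positive set. If a minterm $Y$ fires $S$, then $Y\subseteq S$ and $k_S=|Y|$. We can *trim* any positive set to a minterm with at most $n$ queries, by trying to delete each element in turn.

We *sweep* a minterm $Y$ as follows. For $b=1,\dots,n$, if $b\notin Y$, $b<\max Y$ and $Y-\max Y+b$ is positive, replace $Y$ by this set.

**Lemma 5.** *Sweeping a minterm $Y$ gives a positive set $Y^\circ$ with $Y^\circ\preceq H(S)$ for every member $S$ fired by $Y$.*

PROOF. All the sets involved have size $k_S$, and the part of the current set inside $[b]$ never changes after step $b$. Suppose that $Y^\circ\succ H(S)$. The least element $b$ of their symmetric difference then lies in $H(S)$. Just before step $b$, the current set agrees with $H(S)$ below $b$ and omits $b$, so it has an element above $b$. All its elements above $b$ come from the original $Y\subseteq S$. The set tried at step $b$ is therefore a $k_S$-subset of $S$, and is accepted. This puts $b$ in $Y^\circ$, a contradiction. □

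The following procedure, which we call an *attempt*, is the heart of the algorithm.

**Proposition 2.** *Assume (4), and that all members have level greater than $K$. Given a minterm $Y$, we can whp return, in polynomial time and with $nK^{O(1)}$ queries, one of the following:*

1. *a member of $\mathcal F$;*
2. *a minterm $Y'$ with $Y'\prec H(S)$ for every member $S$ fired by $Y$.*

PROOF. *Step 1: obtain a random half of a member.* Sweep and trim $Y$ to get $Y_1$. Sweep and trim $Y_1$ to get $Y_2$. By Lemma 5, $Y_2\preceq Y_1\preceq H(S)$ for every $S$ fired by $Y$. If $Y_2\ne Y_1$, return $Y_2$.

Otherwise, let $S^*$ be a member fired by $Y_1$. Then $Y_1=Y_2\preceq H(S^*)\preceq Y_1$, so $Y_1=H(S^*)$. Put $k=|Y_1|>K$. If we ever meet a positive set of size $k-1$, we trim it and return the result, which gives outcome (2). We call this an *exit*, and describe the remaining steps assuming that none occurs.

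Let $s=\lfloor k/(12\rho)\rfloor$, and let $H_0$ be the first $k-s$ elements of $Y_1$. Since $Q(S^*)\subseteq H_0$, inequality (4) gives
$$|S^*\setminus S|\le\max\{\rho,\ 8\,|H_0\setminus S|\}\qquad\text{for all }S\in\mathcal F.\tag{5}$$
In particular, every member $S$ of level $k$ that contains $H_0$ has $|S^*\setminus S|=|S\setminus S^*|\le\rho$.

*Step 2: locate the cluster.* Let $X=Y_1-\max Y_1$. This set contains $H_0$ and is not positive. Query $X-x+y$ for $O(n\log n)$ random pairs with $x\in X$ and $y\notin X$, and exit if any answer is positive.

Suppose that some $X+b$ fires a member $S$ with $k_S<k$. Then $|X\cap S|=k_S-1$, so $X-x+y$ fires $S$ whenever $x\in X\setminus S$ and $y\in S\setminus X$. There are $(k-k_S)k_S\ge k-1$ such pairs, out of at most $(k-1)n$. We would therefore have exited whp.

We may thus assume that $P(X+b)$ counts exactly the members of level $k$ containing $X+b$. Query all these sets. The number of members of level $k$ containing $X$ is $M_1=\frac1k\sum_{b\notin X}P(X+b)\ge1$. Define
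$$Z=X\cup\{b\notin X:P(X+b)>M_1/2\}.$$
Each element of $Z\setminus S^*$ lies in at least half of these $M_1$ members. Each element of $S^*\setminus Z$ is missing from at least half of them. Double counting with (5) gives
$$|Z\setminus S^*|\le2\rho,\qquad|S^*\setminus Z|\le2\rho.\tag{6}$$

*Step 3: guard against smaller members.* All further queries that we wish to ask are $k$-sets $U\supseteq H_0$. We accompany each by the following check. For every $j\le k/(12\rho)$ such that $j+1$ is a power of two, run $O(\rho\log n)$ trials. A trial deletes $j+1$ random elements from $U$, inserts $j$ random elements of $Z\setminus U$, and exits if the result is positive. The check costs $O(\log^3n)$ queries.

We claim that it exits whp if $U$ fires a member $S$ with $k_S<k$. If $|U\cap S|>k_S$, any trial with $j=0$ exits. Otherwise, put $w=|U\setminus S|=k-k_S\ge1$. By (5) and (6),
$$|Z\setminus S|\le2\rho+\max\{\rho,8w\}\le3\rho w,\qquad|Z\setminus U|\ge k/2 .$$
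Consider the largest tested $j\le k/(12\rho w)$. It satisfies $j+1>k/(24\rho w)$. All inserted elements lie in $S$ with probability at least $1-6j\rho w/k\ge1/2$. Independently, some deleted element lies outside $S$ with probability at least
$$1-e^{-(j+1)w/k}\ge\frac1{48\rho}.$$
If both events occur, the result still fires $S$. This proves the claim.

Hence we may assume that every such guarded query returns the number of members of level $k$ that contain $U$.

*Step 4: fix the elements outside $Z$.* Let $\mathcal N$ consist of the members of level $k$ that contain $H_0$. It includes $S^*$. By (5) and (6), every $S\in\mathcal N$ has $|Z\setminus S|\le3\rho$ and $|S\setminus Z|\le3\rho$. Put $V=Z\setminus H_0$, so that $k\le|V|\le2k$. A random subset of $V$ of size at most $s$ lies in a given $S\in\mathcal N$ with probability at least $1-3\rho s/k\ge3/4$.

Start with $B=\emptyset$ and consider each $b\notin Z$ in turn. Ask $O(\log n)$ guarded queries $H_0\cup(B+b)\cup T$, where $T$ is a random subset of $V$ of size $s-|B|-1$. Add $b$ to $B$ if any answer is positive. Whp, this happens exactly when some set of $\mathcal N$ contains $B+b$. In particular, $|B|\le3\rho$ throughout. At the end, $B$ is a maximal subset of $[n]\setminus Z$ contained in a set of $\mathcal N$.

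*Step 5: separate one member.* By maximality, the sets of $\mathcal N$ that contain $B$ have the form $(Z\cup B)\setminus A$ with $A\subseteq V$. All these sets $A$ have the same known size
$$a=|Z|+|B|-(2k-1)\le3\rho .$$
They form a nonempty multiset $\mathcal A$ of at most $n$ edges. Put $t=s-|B|$. For a $t$-subset $T\subseteq V$, the guarded query $H_0\cup B\cup T$ returns the number of edges disjoint from $T$.

We have $4at\le k\le|V|$ and $t\ge k/(24\rho)\ge|V|/(48\rho)$. So Lemma 3 finds an edge $A$, and we return $(Z\cup B)\setminus A$. Steps 1, 2 and 4 use $O(n\log^4n)$ queries, and Step 5 uses $nK^{O(1)}$. □

### 4.4 Putting the attempts together

An attempt may only produce an earlier minterm, and there may be long chains of these. Keeping them on a stack ensures that this work is never repeated.

**Algorithm 1**

1. Find and subtract all members of level at most $K$.
2. Relabel $[n]$ at random and start with an empty stack.
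3. **While** $P([n])>0$:
   - Pop sets until the top set is positive or the stack is empty.
   - If the stack is empty, trim $[n]$ and push the result.
   - Run an attempt on the top set.
   - If it returns a member, record it and subtract one copy. Otherwise, push the minterm it returns.
4. Output the members found, in the original labels.

PROOF OF THEOREM 3. Subtracting members cannot make a set positive. So a stored minterm remains a minterm for as long as it is positive, and every attempt receives a valid input. The loop ends only when all members have been found. It remains to count the attempts.

The sets on the stack decrease in $\prec$ from bottom to top, since outcome (2) gives $Y'\prec H(S)\preceq Y$. Charge each push to one member that the pushed set fires at that moment, treating equal members as distinct copies.

Suppose that the pushes of $Y$ and, later, of $Y''$ are both charged to $S$. Between them, $S$ has not been subtracted, so $Y$ stays positive and remains on the stack. Hence $Y''$ lies above $Y$. The set $Y'$ directly above $Y$ was returned by an attempt on $Y$ during this period. Proposition 2 gives $Y''\preceq Y'\prec H(S)$. This is impossible, because $Y''$ fires $S$.

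There are therefore at most $n$ pushes. Every attempt causes a push or finds a member, so there are at most $2n$ attempts. With Proposition 1, the total is $n^2K^{O(1)}$ queries, in polynomial time. Inequality (4) fails with probability at most $n^{-2}$, and we choose the repetition counts so that all other failures together have probability at most $n^{-2}$. □

## 5 DISCUSSION

Under majority dynamics, secret responses do not conceal the network from a campaigner who can address all the influencers. Polls reveal everything except the names of the followerless agents, and the exponents of the two budgets are exactly 2 and 3. The lower bound also quantifies an observation from [8], that quick convergence hinders the learner: a core that keeps returning to consensus makes every informative poll cost linearly many interventions.

Neither the count nor the access assumption can simply be dropped. Suppose that a poll reports only the winning colour. If more than half of the agents follow agent 1 alone, the winner always repeats agent 1's opinion, and the other agents' influencers remain hidden. Suppose instead that some influencers are inaccessible. An inaccessible group that follows no outsiders and starts in consensus never moves, so a clique on that group cannot be told from a cycle.

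Several questions remain. Our strategy is randomised, and we do not know whether a deterministic one can achieve the same exponents. The factor $2^{O(\sqrt{\log n\log\log n})}$ comes from balancing Lemma 1 against Lemma 3, and may be replaceable by a power of $\log n$. We do not claim that the bounds for a single respondent are tight. Finally, individual thresholds would require a weaker learning goal. An agent who needs both of two influencers to be black, together with one who needs either, contributes the same to a poll as two agents who each copy one of them.
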